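\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Weight Thresholds for Borda Manipulation by Two Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the weighted Borda rule, a voter gives each candidate her weight once for every candidate she ranks lower. We study manipulation by two voters of weights $a\ge b$ against non-manipulators of total weight $W$, where the number of voters and their positive rational weights are fixed. We prove that the problem is NP-complete whenever $W>a+b$ and there are at least two non-manipulators. We also show that hardness begins strictly below $a+b$, at
\[
T=\min\Bigl\{2b,\ 2(a+b)-\frac{9ab}{2(a+b)}\Bigr\}.
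\]
The problem is in P whenever $W<T$. It is NP-complete whenever $W>T$ and no non-manipulator holds more than a $\sqrt2-1$ fraction of $W$. For two manipulators of weight $1$ the threshold is $7/4$. These results extend a dichotomy of Shen, Tang and Deng, and refute their conjecture that hardness requires the non-manipulators to outweigh the manipulators.
\end{abstract}

\section{Introduction}

With three or more possible winners, every non-dictatorial voting rule sometimes rewards an insincere vote \cite{Gib,Sat}. One can still ask how difficult it is to find such a vote. For the Borda rule a single manipulator has an efficient algorithm \cite{BTT}. Two unweighted manipulators face an NP-hard problem \cite{DKNW,BNW}, already against three unweighted non-manipulators \cite{BNW}.

Shen, Tang and Deng \cite{STD} asked how this hardness depends on the weights. They considered two manipulators of weight $1$ and two non-manipulators of weights $w$ and $1$. They proved that manipulation is in P for $w\le1$ and NP-hard for every fixed rational $w>1$. They conjectured that, in general, manipulation is hard exactly when the non-manipulators have more total weight than the manipulators.

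In this paper the two manipulators have arbitrary weights $a\ge b$, and there are $n$ non-manipulators with arbitrary weights $w_1\ge\dots\ge w_n$. We call the problem 2-$n$BM, and write
\[
A=a+b,\qquad W=\sum_{i=1}^n w_i,\qquad T=\min\Bigl\{2b,\ 2A-\frac{9ab}{2A}\Bigr\}.
\]
We always have $T<A$: if $a>b$ then $T\le 2b<A$, and if $a=b$ then $T=7A/8$.

\begin{theorem}\label{thm:main}
Fix $n$ and positive rational weights $a\ge b$ and $w_1\ge\dots\ge w_n$.
\begin{enumerate}
\item 2-$n$BM is in P if $W<T$. It is also in P if $n=1$, and if $n=2$, $w_1\le a$ and $w_2\le b$.
\item For $n\ge2$, 2-$n$BM is NP-complete in each of the following cases:
\begin{enumerate}
\item $W>A$;
\item $W>2b$ and $W-w_1>b$;
\item $W>T$ and $w_1\le(\sqrt2-1)W$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} locates two boundaries in the total weight, and both are sharp unless $\mathrm P=\mathrm{NP}$. The first is $T$. Below it, every division of $W$ among the non-manipulators is easy. Above it, every division with $w_1\le(\sqrt2-1)W$ is hard, including the equal division for each $n\ge3$. The second is $A$. Above it, every division into at least two parts is hard, whereas each $W\le A$ has an easy division into two parts.

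Thus one direction of the conjecture holds for two manipulators and $n\ge2$, and the other direction fails for every pair $(a,b)$. For example, manipulation by two voters of weight $1$ is NP-complete against three voters of weight $3/5$. By 2(b), manipulation by voters of weights $1000$ and $1$ is NP-complete against two voters of weight $2$.

For $n=2$ the theorem classifies all weights with $w_1\le a$ or $w_2\ge b$. Among these, the problem is in P if $w_1\le a$ and $w_2\le b$, and NP-complete otherwise. The dichotomy of \cite{STD} is the special case in which both manipulators and one non-manipulator have weight $1$. The weights that Theorem~\ref{thm:main} leaves open, including the boundary $W=T$, are listed in Section~\ref{sec:conclusion}.

\paragraph{Related Work}
When the coalition and its weights are part of the input, Borda manipulation is NP-hard with three candidates \cite{CSL}. Approximation algorithms appear in \cite{ZPR,KHH}. The hardness results for two manipulators \cite{DKNW,BNW,STD} all rest on a theorem of Yu, Hoogeveen and Lenstra \cite{YHL}: it is NP-hard to recognize sums of two permutations. Arbitrary weights impose divisibility conditions on the scores, so we extend that theorem to all pairs of sequences with periodic increments (Lemma~\ref{lem:pm}). The idea of encoding 3-Partition by chains comes from \cite{YHL}. The idea of surrounding a hard matching instance with additional candidates comes from \cite{BNW,STD}.

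With many candidates, a Borda vote behaves like a uniform random variable. Mao, Wang and Wang \cite{MWW} showed that convex order does not characterize the sums of two dependent uniform variables. Further constraints on such sums are studied in \cite{LLY,CK}, and the counting argument that opens Section~\ref{sec:two} is a constraint of this kind. Our algorithm uses the fact that extreme mean-preserving contractions split into blocks with at most two atoms \cite{KMS,ABSY}; we include a proof of the finite version that we need. Our vote constructions use the joint mixability theorem of Wang and Wang \cite{WW}.

\section{Preliminaries}

There are $m+1$ candidates: the preferred candidate $c^*$ and $m$ \emph{rivals}. A vote assigns the \emph{points} $0,\dots,m$ bijectively to the candidates. The \emph{score} of a candidate is the weighted sum of its points. An instance of 2-$n$BM consists of the votes of the non-manipulators $N_1,\dots,N_n$. The question is whether the manipulators $M_1,M_2$ can vote so that no rival has a higher score than $c^*$. This is the tie convention of \cite{STD}. The problem is clearly in NP.

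We may assume that both manipulators rank $c^*$ first. Let $s(c)$ be the score of $c$ from the non-manipulators. The \emph{gap} of a rival $c$ is
\[
g(c)=Am+s(c^*)-s(c).
\]
A successful manipulation is a pair of bijections $x,y$ from the rivals to $\{0,\dots,m-1\}$ such that
\begin{equation}\label{eq:gap}
a\,x(c)+b\,y(c)\le g(c)\qquad\text{for every rival }c.
\end{equation}

We put $u=3ab/(2A)$, so that $T=\min\{2b,2A-3u\}$. The second term is strictly smaller exactly when $a<5b/4$, and the two terms agree at $a=5b/4$. A random variable is called \emph{uniform} if it is uniformly distributed on $[0,1]$. Random variables are not assumed independent unless we say so. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the weights.

\section{Efficient Manipulation for $W<T$}

\begin{theorem}\label{thm:easy}
If $W<T$, there is a constant $m_0$, depending only on $a,b,W$, such that every instance with $m\ge m_0$ has a successful manipulation. It can be found in polynomial time.
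\end{theorem}

Instances with $m<m_0$ can be solved by enumeration, so 2-$n$BM is in P. We first solve a continuous version of the problem and then round the solution.

\begin{definition}
Let $X$ take the values $x_1<\dots<x_r$ in $[0,1]$ with probabilities $p_1,\dots,p_r$, and put $P_k=p_1+\dots+p_k$. We call $X$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\sum_{j\le k}p_jx_j\ge P_k^2/2\qquad(0\le k\le r),
\end{equation}
with equality for $k=r$. We call $X$ \emph{coverable} if it can be coupled with uniform variables $V_1,V_2$ so that $aV_1+bV_2\ge TX$ almost surely.
\end{definition}

\begin{lemma}\label{lem:twoatoms}
Every balanced variable with at most two values is coverable.
\end{lemma}

\begin{proof}
Scale the weights so that $b=1$. If $a>5/4$, lowering $a$ to $5/4$ leaves $T$ unchanged and strengthens the claim. So assume $1\le a\le5/4$. Then
\[
M:=A-T/2=\frac{9a}{4A}\ge a .
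\]
Let $X$ take its largest value $x^+$ with probability $p>0$, and let $x^-$ be its smallest value. Balance gives $\mathbb EX=1/2$ and $x^+\le1-p/2$. Put $g=A-Tx^+$, $G=A-Tx^-$ and $D=G-g$. Then
\begin{equation}\label{eq:gG}
G=M+pD\ge a,\qquad g\ge(1-p)(A-T)+pM\ge ap .
\end{equation}
It suffices to couple $\xi$, uniformly distributed on $[0,a]$, with a uniform $\eta$ so that
\[
\xi+\eta\le G\ \text{ almost surely},\qquad \Pr(\xi+\eta\le g)\ge p .
\]
Indeed, we then take $V_1=1-\xi/a$ and $V_2=1-\eta$, and place the event $X=x^+$ inside the event $\xi+\eta\le g$. If $g\ge a$, the coupling $\eta=1-\xi/a$ works. Assume therefore that $g<a$, so that $D>0$.

\emph{The coupling.} Put $\ell=G-a\ge0$ and $\kappa=a-1\in[0,1/4]$. Let $\varphi$ be the function of period $D$ that, for $0\le y<D$, equals $1$ if $y<\ell/(1-\kappa)$ and equals $\kappa$ otherwise. Let $\Phi(y)=\int_0^y\varphi$. Then
\begin{equation}\label{eq:Phi}
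\Phi(y)=\min\{y,\ \ell+\kappa y\}\qquad(0\le y\le D).
\end{equation}
Let $\nu$ be the measure with density $\varphi/a$ on $[0,\min\{1,g\}]$. Put mass $\nu(dy)$ on the point $(\xi,\eta)=(g-y,y)$. Since $\varphi\le1\le a$, this exceeds neither marginal. Couple the unused parts of the two marginals in opposite order.

To obtain $\xi+\eta\le G$, it suffices that for every $y$ the unused mass of $\{\xi>G-y\}$ is at most the unused mass of $\{\eta\le y\}$. This is immediate if $y\le\ell$ or $y\ge1$. For $\ell<y<1$ it reads
\[
\frac{y-\ell}{a}-\nu\bigl((-\infty,y-D)\bigr)\le y-\nu\bigl((-\infty,y]\bigr),
\]
or equivalently $a\,\nu([y-D,y])\le\ell+\kappa y$. By periodicity the left side is at most $\Phi(\min\{y,D\})$, so the inequality follows from \eqref{eq:Phi}.

\emph{The probability of a small sum.} All the mass of $\nu$ has $\xi+\eta=g$. If $g>1$, then in addition every point with $\xi<g-1$ has $\xi+\eta\le g$. In both cases $\Pr(\xi+\eta\le g)\ge\Phi(g)/a$. It remains to prove $D\Phi(g)\ge apD$.

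Let $r=\max\{g,D\}$ and $r'=\min\{g,D\}$. The function $\varphi$ is nonincreasing within each period, so $\Phi(g)\ge g\Phi(D)/D$. Hence, whichever of $g$ and $D$ is larger,
\[
D\Phi(g)\ge r\Phi(r')=\min\{gD,\ r(r-a+ar')\}.
\]
The first term is at least $apD$ by \eqref{eq:gG}. For the second, $pD=r+r'-M$ gives
\[
r(r-a+ar')-apD=r^2-2ar+aM+ar'(r-1).
\]
If $r\ge1$, this is at least $(r-a)^2$. If $r<1$, then $r'\le r$ shows that it is at least
\[
Ar^2-3ar+aM=A\Bigl(r-\frac{3a}{2A}\Bigr)^2\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
Every balanced variable is coverable.
\end{lemma}

\begin{proof}
Fix the values $x_1,\dots,x_r$. The balanced probability vectors form a compact convex set, and a mixture of coverable distributions is coverable. By Minkowski's theorem it suffices to treat an extreme point of this set. Discard its values of probability zero.

Call $k$ \emph{tight} if \eqref{eq:bal} is an equality. The first and last indices are tight. Suppose that neither $k$ nor $k+1$ is tight. There is a nonzero perturbation of $(p_k,p_{k+1},p_{k+2})$ that preserves total mass and mean. It affects only the constraints $k$ and $k+1$, so a small multiple of it can be applied with either sign. This contradicts extremality. Hence consecutive tight indices $j<k$ satisfy $k-j\le2$.

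For such $j,k$, put $\delta=P_k-P_j$ and condition on $X\in\{x_{j+1},\dots,x_k\}$. Subtracting the equality at $j$ from \eqref{eq:bal} shows that $X'=(X-P_j)/\delta$ is balanced. It has at most two values, so Lemma~\ref{lem:twoatoms} provides $V_1',V_2'$ for it. Set $V_i=P_j+\delta V_i'$. Then
\[
aV_1+bV_2\ge AP_j+\delta TX'\ge TX .
\]
The intervals $[P_j,P_k]$ tile $[0,1]$, and each is used with probability equal to its length. So $V_1$ and $V_2$ are uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Put $\epsilon=(T-W)/(4T)$, $N=\lceil16/\epsilon^2\rceil$ and $m_0=N^4$. Then
\begin{equation}\label{eq:eps}
W(1+2\epsilon)\le T(1-2\epsilon).
\end{equation}
Let $r_i(c)$ be the number of rivals that $N_i$ ranks below the rival $c$, and set
\[
X_c=\frac1{Wm}\sum_iw_i\bigl(r_i(c)+\tfrac12\bigr).
\]
Then $s(c)\le W(mX_c+1/2)\le Wm$. Any $k$ of the numbers $X_c$ have sum at least $k^2/(2m)$, with equality for $k=m$. So the value $X$ of a uniformly random rival is balanced.

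Call $\lceil NX_c\rceil$ the \emph{type} of $c$, and let $m_\ell$ be the number of rivals of type $\ell$. Consider the following linear system in variables $z_{\ell ij}\ge0$, where $1\le\ell,i,j\le N$:
\[
\sum_{i,j}z_{\ell ij}=m_\ell,\qquad \sum_{\ell,j}z_{\ell ij}=\sum_{\ell,i}z_{\ell ij}=\frac mN,\qquad z_{\ell ij}=0\ \text{ if }ai+bj<T(\ell-1).
\]
It is feasible by Lemma~\ref{lem:cover}: take $m$ times the joint distribution of $\lceil NX\rceil,\lceil NV_1\rceil,\lceil NV_2\rceil$.

The algorithm solves this system and gives the \emph{label} $(i,j)$ to $\lfloor(1-\epsilon)z_{\ell ij}\rfloor$ rivals of type $\ell$. At least an $\epsilon$ fraction of each type stays unlabelled. In total, at most $\epsilon m+N^3\le2\epsilon m$ rivals stay unlabelled. Call an unlabelled rival \emph{light} if $X_c\le(1+\epsilon)/2+1/N$. By Markov's inequality, at least $\epsilon m/2$ rivals have $X_c\le(1+\epsilon)/2$. All unlabelled members of their types are light, so there are at least $\epsilon^2m/2$ light rivals. The manipulators vote as follows, from the top down.
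\begin{itemize}
\item $M_1$ ranks $c^*$, the light rivals, the labelled rivals by increasing $i$, and then the rest.
\item $M_2$ ranks $c^*$, the labelled rivals by increasing $j$, and then all unlabelled rivals.
\end{itemize}

Let $d(c)=a(m-x(c))+b(m-y(c))$. Since $s(c^*)\ge0$, it suffices to show $d(c)\ge s(c)$. For a light rival, $T\le2b$ and \eqref{eq:eps} give
\[
d(c)\ge b(1-2\epsilon)m\ge W(1+2\epsilon)m/2\ge s(c).
\]
For any other unlabelled rival, $d(c)\ge A(1-2\epsilon)m\ge Wm\ge s(c)$. Finally, let $c$ have type $\ell$ and label $(i,j)$. At least $(1-\epsilon)(i-1)m/N-N^3$ labelled rivals precede $c$ in the vote of $M_1$, and the same bound with $j$ holds for $M_2$. Counting the light rivals as well,
\begin{align*}
d(c)&\ge \frac{a\epsilon^2m}{2}+(1-\epsilon)(ai+bj-A)\frac mN-AN^3\\
&\ge \frac{W\ell m}{N}+A\Bigl(\frac{\epsilon^2m}{4}-\frac{2m}{N}-N^3\Bigr)\ \ge\ WmX_c+A\ \ge\ s(c).\qedhere
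\end{align*}
\end{proof}

The other easy cases of Theorem~\ref{thm:main} follow from the reversal algorithm of \cite{STD}. If $n=2$, $w_1\le a$ and $w_2\le b$, let $M_i$ rank the rivals in the order opposite to $N_i$. Then $d(c)=a(r_1(c)+1)+b(r_2(c)+1)\ge s(c)$. If $n=1$, let both manipulators reverse $N_1$. For $W\le A$ this succeeds for the same reason. For $W>A$, consecutive gaps in increasing order differ by at least $W$, and the corresponding rivals receive $0,A,2A,\dots$. So reversal succeeds if the smallest gap is nonnegative, and otherwise no manipulation does.

\section{Hardness Results with $W>A$}

\begin{theorem}\label{thm:heavy}
2-$n$BM is NP-hard if $n\ge2$ and $W>A$.
\end{theorem}

From now on we scale all weights to integers and put $q=\gcd(w_1,\dots,w_n)$. The gaps of an instance are all congruent modulo $q$, so we cannot prescribe them freely. We need a matching problem that stays hard under such restrictions.

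\subsection{Periodic Numerical Matching}

\begin{definition}
A nondecreasing sequence $F(0),F(1),\dots$ of nonnegative rationals is \emph{regular} if there are an integer $p\ge1$ and a number $\alpha>0$ with $F(i+p)=F(i)+\alpha$ for all $i$. For fixed regular sequences $F,H$, an instance of $\mathrm{PM}(F,H)$ is a list of integers $e_1,\dots,e_t$ between $0$ and $\lceil F(t-1)+H(t-1)\rceil$, called \emph{targets}. The question is whether there are bijections $\pi,\sigma:\{1,\dots,t\}\to\{0,\dots,t-1\}$ with
\[
F(\pi(c))+H(\sigma(c))\le e_c\qquad(1\le c\le t).
\]
\end{definition}

Note that all targets are $O(t)$.

\begin{lemma}\label{lem:pm}
For all regular $F,H$, the problem $\mathrm{PM}(F,H)$ is NP-hard, even if $t$ must be a multiple of a fixed integer.
\end{lemma}

\begin{proof}
Choose a common period $p$, divisible by the fixed integer, such that $F(i+p)=F(i)+\alpha$ and $H(j+p)=H(j)+\beta$ with positive integers $\alpha,\beta$. By the duality theorem for the assignment problem with integer costs \cite{Ege}, there are integers $f(i),h(j)$ for $0\le i,j<p$ and a permutation $\rho$ of $\{0,\dots,p-1\}$ such that
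\begin{equation}\label{eq:dual}
f(i)+h(j)\le\lceil F(i)+H(j)\rceil,
\end{equation}
with equality when $j=\rho(i)$. Extend $f$ and $h$ by $f(i+p)=f(i)+\alpha$ and $h(j+p)=h(j)+\beta$. Then \eqref{eq:dual} holds for all $i,j\ge0$.

Call $i$ a \emph{row}, $j$ a \emph{column}, and $f(i)+h(j)$ the \emph{value} of the pair. For $0\le r<p$, \emph{track} $r$ consists of the rows $r+px$ and the columns $\rho(r)+py$. Within a track we refer to them by $x$ and $y$. The pair $(x,y)$ of track $r$ has value $\kappa_r+\alpha x+\beta y$, where $\kappa_r=f(r)+h(\rho(r))\ge0$. For pairs within a track, \eqref{eq:dual} is an equality.

We reduce from 3-Partition, which is NP-hard with numbers in unary \cite{GJ}. We are given integers $B$ and $d_1,\dots,d_{3\nu}$ with $B/4<d_i<B/2$ and $\sum_i d_i=\nu B$. We must decide whether the $d_i$ can be split into $\nu$ groups of sum $B$; each such group is a triple. For a sufficiently large integer constant $C_0\ge4$, put
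\[
K=C_0\nu^2,\quad Z=KB+3\nu,\quad D=2\alpha\beta\nu Z+1,\quad t=p(D+\nu),\quad \tau=\kappa_0+\alpha\beta Z .
\]

\emph{Construction.} We start from a matching of all $t$ rows and columns. In each track it contains the \emph{corner} pairs $(\ell,\ell)$ for $0\le\ell<\nu$. It also matches each $x\in[\nu,\nu+D)$ to the unique $y\in[\nu,\nu+D)$ for which the value is congruent to $\tau$ modulo $D$. This is a bijection, because $\alpha$ and $\beta$ are invertible modulo $D$. In track $0$ the matching contains the pairs
\[
P_k=(\beta k,\ \alpha(Z-k)),\qquad \nu\le k\le Z-\nu,
\]
all of value $\tau$. List the values of the $t$ matched pairs. Delete the $\nu$ corner values of track $0$ and $4\nu$ of the values $\tau$ contributed by the $P_k$. In their place add
\begin{itemize}
\item the \emph{item} targets $\tau-\alpha\beta Kd_i$ for $1\le i\le3\nu$;
\item the \emph{link} targets $\tau-\alpha\beta(\nu+\ell)+\alpha\ell$ and $\tau-\alpha\beta(2\nu-\ell)+\beta\ell$ for $0\le\ell<\nu$.
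\end{itemize}
The new targets lie in $[0,\tau]$, so the resulting list is a valid instance. Their sum is $4\nu\tau+\sum_{\ell<\nu}(\kappa_0+(\alpha+\beta)\ell)$, which is the sum of the deleted values. Therefore
\begin{equation}\label{eq:sum}
\sum_ce_c=\sum_{i<t}f(i)+\sum_{j<t}h(j).
\end{equation}

\emph{A solution gives a partition.} By \eqref{eq:dual} and \eqref{eq:sum}, in any solution the pair assigned to $e_c$ has value exactly $e_c$. Represent this pair $(i,j)$ by an arc from $f(i)$ to $\tau-h(j)$ on the vertex set $\mathbb Z_D$, and call $\tau-e_c$ its length.

The initial matching shows that the tails belonging to non-corner rows and the heads belonging to non-corner columns form the same multiset. Add a new vertex, with an arc to the tail of each corner row and an arc from the head of each corner column. Every vertex now has equal indegree and outdegree, so the arcs decompose into directed cycles. Removing the new vertex leaves $p\nu$ arc-disjoint paths, possibly empty, each from the tail of a corner row $i$ to the head of a corner column $j$. Modulo $D$, the length of such a path is
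\[
\tau-f(i)-h(j)=\alpha\beta KB+O(\nu).
\]
Only $(p-1)\nu$ corner targets remain in the list, so at least $\nu$ paths use none of them. On such a path, the link arcs have total length $O(\nu^2)$, item $i$ has length $\alpha\beta Kd_i$, and every other arc has length $0$ modulo $D$. If the items on the path have sum $S$, then
\[
\alpha\beta K(S-B)\equiv E\pmod D,\qquad |E|=O(\nu^2).
\]
The implied constant does not depend on $C_0$, so we can choose $C_0$ with $|E|<K$. Since $|S-B|\le\nu B$, the two sides differ by less than $D$ and are equal. This forces $S=B$. We obtain $\nu$ disjoint groups of sum $B$.

\emph{A partition gives a solution.} Number the triples by $0\le\ell<\nu$. For triple $\ell$, with members $d,d',d''$, put
\[
k_0=\nu+\ell,\quad k_1=k_0+Kd,\quad k_2=k_1+Kd',\quad k_3=k_2+Kd''=Z-2\nu+\ell .
\]
These $4\nu$ indices lie in $[\nu,Z-\nu]$. They are distinct, because different triples use different residues modulo $K$. In track $0$, break up the corner pair $(\ell,\ell)$ and the pairs $P_{k_0},\dots,P_{k_3}$. Match row $\ell$ with the column of $P_{k_0}$. For $s=1,2,3$, match the row of $P_{k_{s-1}}$ with the column of $P_{k_s}$. Finally, match the row of $P_{k_3}$ with column $\ell$. The five new values are the two link targets for $\ell$ and the item targets of $d,d',d''$. All pairs stay within tracks, so \eqref{eq:dual} is an equality for each of them, and we have a solution.
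\end{proof}

\subsection{Construction of the Votes}

The next lemma lets us prescribe some scores exactly. Write $w=(w_1,\dots,w_n)$.

\begin{lemma}\label{lem:place}
For $n\ge2$ there is a constant $C$ with the following property. Let $S$ be a set of candidates and let $\Delta\ge|S|$. For each $c\in S$, let $v(c)\in[C\Delta,m-C\Delta]^n$ be an integer vector, and let $s_c\in q\mathbb Z$ satisfy $|s_c-w\cdot v(c)|\le\Delta$. Then we can compute in polynomial time integer vectors $v'(c)$ such that $w\cdot v'(c)=s_c$, $\|v'(c)-v(c)\|_\infty\le C\Delta$, and no two of these vectors agree in any coordinate.
\end{lemma}

\begin{proof}
Fix an integer vector $\lambda$ with $w\cdot\lambda=q$. The vector $\zeta=(W-w_1,-w_1,\dots,-w_1)$ has no zero entry and satisfies $w\cdot\zeta=0$. Treat the members of $S$ one at a time, setting
\[
v'(c)=v(c)+\frac{s_c-w\cdot v(c)}{q}\,\lambda+k\zeta .
\]
Each earlier member rules out at most $n$ integers $k$, so some $k\in[0,n|S|]$ is available. We can take $C=\|\lambda\|_\infty+nW$.
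\end{proof}

Given rankings of the rivals and a set $S$ containing $c^*$, we \emph{place} $S$ as follows. Voter $N_i$ gives $v'_i(c)$ points to each $c\in S$, and gives the remaining points to the other rivals in their previous order. The points of a rival outside $S$ change by at most $|S|$ in each vote.

To prove Theorem~\ref{thm:heavy}, take an instance $e_1,\dots,e_t$ of $\mathrm{PM}(F,H)$ with $F(i)=ai/q$ and $H(j)=bj/q$. Put $\delta=1/(2A)$ and $\epsilon=\delta/(W+1)$. Let $m$ be $t$ times a sufficiently large constant multiple of the integer $2q/\epsilon$. Name the rivals $0,\dots,m-1$. Initially, $N_1,\dots,N_{n-1}$ rank them in this order from the top, and $N_n$ ranks them in the order
\[
\epsilon m,\dots,m-1,\quad 0,\dots,\epsilon m-1 .
\]
Choose any $t$ rivals, call them \emph{keys}, and index the targets by them. Place the keys and $c^*$ with scores
\[
s(c)=(W-\epsilon/2)m-qe_c,\qquad s(c^*)=(W-A-\epsilon/2)m .
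\]
These are multiples of $q$ at distance $\Omega(m)$ from both $0$ and $Wm$. So Lemma~\ref{lem:place} applies with $\Delta=W+t+1$ and with all coordinates of $v(c)$ equal to $\lfloor s(c)/W\rfloor$. Each key $c$ now has gap $qe_c$.

\begin{lemma}\label{lem:heavy1}
The constructed election has a successful manipulation only if the matching instance has a solution.
\end{lemma}

\begin{proof}
Let $\pi(c)$ and $\sigma(c)$ count the keys that $M_1$ and $M_2$ rank below the key $c$. Then $a\pi(c)+b\sigma(c)\le ax(c)+by(c)\le qe_c$.
\end{proof}

\begin{lemma}\label{lem:heavy2}
The constructed election has a successful manipulation if the matching instance has a solution.
\end{lemma}

\begin{proof}
Write the initial score of rival $k$ as $W(m-1)-d_k$. Then $d_k=Wk-w_n\epsilon m$ for $k\ge\epsilon m$, and $d_k\ge(1-\epsilon)m$ for $k<\epsilon m$. List the rivals in three blocks:
\[
\epsilon m,\dots,\delta m-1;\qquad 0,\dots,\epsilon m-1;\qquad \delta m,\dots,m-1 .
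\]
We claim that the rival $k$ in position $j$ of this list, counted from $0$, has $d_k\ge Aj+\epsilon m$. In the first block, $d_k=Wj+(W-w_n)\epsilon m$. In the second, $j<\delta m$ and $d_k\ge(1-\epsilon)m\ge A\delta m+\epsilon m$. In the third, $j=k$ and $W\ge A+1$, so $d_k\ge Aj+\delta m-W\epsilon m=Aj+\epsilon m$. This proves the claim.

After the placement, a non-key rival in position $j$ therefore has gap at least
\[
d_k-\epsilon m/2-W(t+1)\ge A(j+t),
\]
by the choice of $m$. The manipulators give the points $0,\dots,t-1$ to the keys according to the solution. Both give $t,t+1,\dots$ to the other rivals in the order of the list. The rival in position $j$ receives at most $j+t$ points from each, so \eqref{eq:gap} holds.
\end{proof}

Lemmas~\ref{lem:pm}, \ref{lem:heavy1} and \ref{lem:heavy2} prove Theorem~\ref{thm:heavy}.

\section{Case with $T<W\le A$}

When $W<A$, every gap is at least $(A-W)m$, so the keys cannot have gaps as small as before. Instead we use the other rivals, called \emph{fillers}, to force the keys onto particular points. Most fillers need only approximately prescribed gaps. A small fraction of them, called \emph{guards}, need exact gaps.

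\subsection{Votes with Prescribed Gaps}

\begin{definition}
A \emph{score curve} is a rational piecewise linear function $Q$ on $[0,1]$, continuous on $[0,1/2)$ and on $[1/2,1]$, for which there are uniform variables $U_0,\dots,U_n$ with $\sum_{i=1}^nw_iU_i=Q(U_0)$ almost surely.
\end{definition}

We obtain score curves from the following published result.

\begin{lemma}[Wang and Wang \cite{WW}]\label{lem:WW}
Suppose that $n$ distributions have nonincreasing densities on their supports $[0,l_1],\dots,[0,l_n]$, and that their means have sum $\mu$. If
\[
\max_il_i\le\mu\le\sum_il_i-\max_il_i,
\]
then they have a coupling whose sum is almost surely $\mu$.
\end{lemma}

We again name the rivals $0,\dots,m-1$. Throughout this section, implied constants do not depend on $\epsilon$, $t$ or $m$.

\begin{lemma}\label{lem:real}
Let $n\ge2$. Fix a score curve $Q$, a rational $\beta\in(0,W)$, and a positive integer $K$. Fix an interval $I_1$, or two disjoint intervals $I_1,I_2$, of positive length and with rational endpoints, on each of which $Q$ is constant. Put
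\[
\hat g(k)=(A+\beta-Q(k/m))\,m,
\]
and let $\hat g_j$ be its value for $k/m\in I_j$. For every sufficiently small rational $\epsilon>0$ there is an integer $N$ with the following property.

Let $m$ be a multiple of $N$, and designate $t$ rivals as keys, where $1\le t\le\epsilon^2m$. For each key prescribe a gap in $q\mathbb Z$ within $\epsilon m$ of $\hat g_1$. For each $I_j$ prescribe a number $\gamma_j\in q\mathbb Z$ within $\epsilon m$ of $\hat g_j$. Then we can construct votes in polynomial time such that:
\begin{enumerate}
\item each key has its prescribed gap;
\item for each $j$, there are $K\epsilon m$ fillers $k$ with $k/m\in I_j$, the guards, whose gap is $\gamma_j$;
\item every other filler $k$ satisfies $\hat g(k)-5\epsilon m\le g(k)\le\hat g(k)-\epsilon m$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Approximate scores.} Take $N$ large and divisible by $2q$ and by the denominator of $\epsilon$. For $0\le\ell<N$, independently sample $(U_1^\ell,\dots,U_n^\ell)$ conditionally on $U_0\in[\ell/N,(\ell+1)/N)$. For each $i$ and $x\in[0,1]$, the fraction of indices $\ell$ with $U_i^\ell\le x$ has mean $x$ and variance at most $1/N$. Apply Chebyshev's inequality on a fine finite grid of values $x$. For large $N$ we get an outcome in which all $n$ empirical distribution functions are uniformly within $\epsilon/(2W)$ of the identity.

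Put rival $k$ in group $\lfloor kN/m\rfloor$, and let $N_i$ rank the groups by decreasing $U_i^\ell$. A rival in group $\ell$ receives from $N_i$ a number of points within $(\epsilon/(2W)+1/N)m$ of $mU_i^\ell$. Since $N$ is even, $Q$ varies by $O(1/N)$ on each sampling interval. So for large $N$ the score of rival $k$ is within $\epsilon m$ of $mQ(k/m)$. The orders of the groups do not depend on $m$ and are built into the algorithm.

\emph{Choice of guards.} Put $\Delta=(2K+6)\epsilon m$ and take $C$ from Lemma~\ref{lem:place}. There are $\Omega(m)$ rivals with $k/m\in I_j$. Discard the keys, and the rivals whose points in some vote lie outside $[C\Delta,m-C\Delta]$. Only $O(\epsilon m)$ rivals are discarded. From the rest, greedily choose guards whose points differ pairwise by at least $L$ in every vote. Each choice excludes at most $2nL$ rivals, so we obtain $K\epsilon m$ guards for $I_j$ with an integer $L=\Omega(1/\epsilon)$.

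\emph{Exact scores.} Let $S$ consist of $c^*$, the keys and the guards, so that $|S|\le\Delta$. Prescribe as $s(c^*)$ the largest multiple of $q$ not exceeding $(\beta-3\epsilon)m$. The prescribed gaps then determine scores in $q\mathbb Z$ for the rest of $S$. For a guard, let $v(c)$ be its current vector of points. For a key, use the vector of any guard for $I_1$. For $c^*$, use $\lfloor s(c^*)/W\rfloor$ in every coordinate, which lies in $[C\Delta,m-C\Delta]$ for small $\epsilon$. Each prescribed score is within $5\epsilon m+W\le\Delta$ of $w\cdot v(c)$; here we use $\epsilon m\ge1/\epsilon$. Placing $S$ by Lemma~\ref{lem:place} gives properties 1 and 2.

Consider a rival outside $S$ in one vote. Its points change by at most $\Delta$, and those of a guard change by at most $C\Delta$. So the two can change their relative order only if they were initially within $(C+1)\Delta$ of each other. This holds for $O(\Delta/L+1)$ guards. The points of the rival therefore change by at most
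\[
t+1+O(\Delta/L+1)=O(\epsilon^2m).
\]
Hence the final gap of such a rival $k$ is within $\epsilon m+O(\epsilon^2m)$ of $\hat g(k)-3\epsilon m$. This gives property 3 for small $\epsilon$.
\end{proof}

In both reductions below, $\epsilon$ is a sufficiently small constant and $m$ is the least multiple of $2AN$ with $m\ge t/\epsilon^2$. In particular $2Aq$ divides $m$, and each $O(t)$ quantity that occurs is less than $\epsilon m$.

\subsection{Total Weight above $2b$}

\begin{theorem}\label{thm:one}
2-$n$BM is NP-hard if $W>2b$ and $W-w_1>b$.
\end{theorem}

The hypothesis implies $n\ge2$. By Theorem~\ref{thm:heavy} we may assume $W\le A$. Then $a>b$ and $q\le W/2\le a$.

\begin{lemma}\label{lem:curve1}
There are a score curve $Q$ and rationals $\mu\in(b,W)$, $\lambda\in[0,a-b)$ and $\rho>0$ such that $Q=\mu$ on $[0,\rho]$ and $\mu\le Q(x)\le\mu+\lambda x$ on $[0,1]$.
\end{lemma}

\begin{proof}
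If $w_1\le W/2$, apply Lemma~\ref{lem:WW} to the uniform distributions on $[0,w_i]$. It shows that the constant $W/2$ is a score curve.

Otherwise put $\mu=W-w_1$ and $\tau=\mu/w_1<1$. For a small rational $\rho\in(0,\tau)$, let $\chi$ be the inverse of the distribution function
\[
x\longmapsto\frac{x-\rho\min\{x/\tau,1\}}{1-\rho}\qquad(0\le x\le1).
\]
Then $v\le\chi(v)\le v/(1-\rho/\tau)$. If $U_0\le\rho$, put $V=U_0/\rho$ and $U_1=\tau V$. Otherwise put $V=(U_0-\rho)/(1-\rho)$ and $U_1=\chi(V)$. In both cases put $U_2=\dots=U_n=1-V$. All the $U_i$ are uniform.

In the first case their weighted sum is $\mu$. In the second it is $\mu+w_1\chi(V)-\mu V$. Since then $V\le U_0$, this lies in $[\mu,\mu+\lambda U_0]$ for $\lambda=w_1/(1-\rho/\tau)-\mu$. Finally $w_1-\mu=W-2\mu<a-b$, so $\lambda<a-b$ for small $\rho$.
\end{proof}

\paragraph{Construction}
For $k\ge1$ put
\[
\psi(k)=\Bigl\lfloor\frac{ak-q}{b}\Bigr\rfloor .
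\]
These are distinct nonnegative integers. Let $Y_0<Y_1<\cdots$ be the other nonnegative integers. An integer $s\ge0$ is a value of $\psi$ exactly when $[bs+q,b(s+1)+q)$ contains a multiple of $a$. This condition has period $a$ in $s$ and holds $b$ times per period, so $Y_{j+a-b}=Y_j+a$. Thus $F(i)=ai/q$ and $H(j)=bY_j/q$ are regular.

Take an instance $e_1,\dots,e_t$ of $\mathrm{PM}(F,H)$ with $q\mid t$, and put $\theta=a(m-t)\in q\mathbb Z$. Apply Lemma~\ref{lem:real} to the curve of Lemma~\ref{lem:curve1}, with any $t$ keys and
\[
I_1=[0,\rho],\qquad\beta=\mu-b,\qquad K=\lceil6/(a-b-\lambda)\rceil .
\]
Here $\hat g_1=am$ and $am-\lambda k\le\hat g(k)\le am$. Give key $c$ the gap $\theta+qe_c$, and give the guards the gap $\theta-q$.

Number the fillers $1,\dots,m-t$, with the guards first and the others in their original order. The gap $g_k$ of the $k$-th filler satisfies
\begin{equation}\label{eq:fill}
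\min\{\theta-q,\ \theta-(a-b)k+bt\}\le g_k\le\theta-q .
\end{equation}
This is clear for guards. Any other filler has $k>K\epsilon m$ and original name at most $k+t$. Hence $g_k\le am-\epsilon m\le\theta-q$, and
\[
g_k\ge\theta-\lambda(k+t)-5\epsilon m\ge\theta-(a-b)k+\epsilon m-\lambda t\ge\theta-(a-b)k+bt .
\]

\begin{lemma}\label{lem:one1}
The constructed election has a successful manipulation only if the matching instance has a solution.
\end{lemma}

\begin{proof}
Fillers have gaps below $\theta$, so $M_1$ gives them exactly the points $0,\dots,m-t-1$. Each key $c$ thus receives $m-t+\pi(c)$ points from $M_1$, for a bijection $\pi$. The filler with $x=m-t-k$ must have $by\le ak-q$, that is, $y\le\psi(k)$.

Let $0\le s<Y_{t-1}$. Every $k$ with $\psi(k)\le s$ is $O(t)$, and so is at most $m-t$. The number of keys with $y\le s$ is therefore at most
\[
s+1-|\{k:\psi(k)\le s\}|=|\{j:Y_j\le s\}| .
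\]
If $\sigma(c)$ counts the keys that $M_2$ ranks below $c$, it follows that $y(c)\ge Y_{\sigma(c)}$. By \eqref{eq:gap}, $a\pi(c)+bY_{\sigma(c)}\le qe_c$.
\end{proof}

\begin{lemma}\label{lem:one2}
The constructed election has a successful manipulation if the matching instance has a solution.
\end{lemma}

\begin{proof}
Give key $c$ the points $x=m-t+\pi(c)$ and $y=Y_{\sigma(c)}$, which respect its gap. Give the $k$-th filler $x=m-t-k$ and, as $y$, the $k$-th smallest point of $M_2$ not used by a key. Then $y\le k+t$, so $ax+by\le\theta-(a-b)k+bt$. Also $y\le\psi(k)$. This is trivial if $\psi(k)\ge m$, and otherwise holds because no key uses $\psi(1),\dots,\psi(k)$. So $ax+by\le\theta-q$. By \eqref{eq:fill} the manipulation succeeds.
\end{proof}

Lemmas~\ref{lem:pm}, \ref{lem:one1} and \ref{lem:one2} prove Theorem~\ref{thm:one}.

\subsection{Total Weight above $T$}\label{sec:two}

\begin{theorem}\label{thm:two}
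2-$n$BM is NP-hard if $W>T$ and $w_1\le(\sqrt2-1)W$.
\end{theorem}

The case $a=b=1$ shows where the threshold comes from. Suppose that half of the rivals have gaps just below $3m/4$ and the others have gaps just below $3m/2$. The two manipulators must hand out $m/2$ point values of size at least $3m/4$. A rival in the first half can take none of them, and a rival in the second half can take only one, so there is no room to spare. The average gap is about $9m/8$. With $c^*$ ranked last it is also about $(2-W/2)m$, which gives $W=7/4$.

We turn to the proof. The hypothesis implies $n\ge3$. If $W>2b$, then $W-w_1>W/2>b$ and Theorem~\ref{thm:one} applies. So assume $T<W\le2b$. Then
\[
b\le a<5b/4,\qquad T=2A-3u,\qquad q\le b .
\]
Also $W>T>2u$, because $u\le3A/8$.

\begin{lemma}\label{lem:curve2}
The function equal to $(W-u)/2$ on $[0,1/2)$ and to $(W+u)/2$ on $[1/2,1]$ is a score curve.
\end{lemma}

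\begin{proof}
Define $s\in(0,1/2)$ by $s^2=1/4-u/(2W)$. Consider the density that equals $2$ on $[0,1/2-s]$ and $1$ on $(1/2-s,1/2+s]$. Its mean is $1/4+s^2$. With $l=1/2+s$, we have
\[
\frac{1/4+s^2}{l}=l+\frac1{2l}-1\in\bigl[\sqrt2-1,\ 1/2\bigr].
\]
Hence $w_1l\le W(1/4+s^2)\le(W-w_1)l$. By Lemma~\ref{lem:WW}, there are variables $Z_1,\dots,Z_n$ with this density such that $\sum_iw_iZ_i=W(1/4+s^2)=(W-u)/2$. Take a uniform $U_0$ independent of them. Put $U_i=Z_i$ if $U_0<1/2$, and $U_i=1-Z_i$ otherwise. The density and its reflection average to $1$, so each $U_i$ is uniform.
\end{proof}

\paragraph{Construction}
For $k\ge1$ put
\[
\phi(k)=\Bigl\lfloor\frac{bk-q}{a}\Bigr\rfloor,\qquad\psi(k)=\Bigl\lfloor\frac{ak-q}{b}\Bigr\rfloor .
\]
Both are nonnegative. Each integer $s\ge0$ occurs once or twice as a value of $\phi$, and at most once as a value of $\psi$. Let $X_0\le X_1\le\cdots$ list each $s\ge0$ with multiplicity $2-|\phi^{-1}(s)|$. Let $Y_0\le Y_1\le\cdots$ now list each $s\ge0$ with multiplicity $2-|\psi^{-1}(s)|$. The $X_i$ are distinct. The multiplicities have periods $b$ and $a$ respectively, and
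\[
X_{i+2b-a}=X_i+b,\qquad Y_{j+2a-b}=Y_j+a .
\]
Thus $F(i)=aX_i/q$ and $H(j)=bY_j/q$ are regular.

Take an instance $e_1,\dots,e_t$ of $\mathrm{PM}(F,H)$, and put $\theta=um\in q\mathbb Z$. Apply Lemma~\ref{lem:real} to the curve of Lemma~\ref{lem:curve2}, with
\[
I_1=[1/2,1],\qquad I_2=[0,1/2),\qquad\beta=(W-T)/2,\qquad K=32 .
\]
Then $\hat g_1=\theta$ and $\hat g_2=2\theta$. Choosing the keys among the rivals $k<m/2$, we obtain:
\begin{itemize}
\item $t$ keys with gaps $\theta+qe_c$;
\item $m/2$ \emph{low} fillers with gaps in $[\theta-5\epsilon m,\ \theta-q]$, among them $32\epsilon m$ guards with gap $\theta-q$;
\item $m/2-t$ \emph{high} fillers with gaps in $[2\theta-5\epsilon m,\ 2\theta-q]$, among them $32\epsilon m$ guards with gap $2\theta-q$.
\end{itemize}

Define the integers
\[
\theta_1=\frac\theta a=\frac{3bm}{2A},\qquad\theta_2=\frac\theta b=\frac{3am}{2A},\qquad r_i=m-\theta_i .
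\]
Then $2m/3<\theta_i<5m/6$ and $r_1+r_2=m/2$. A point value $v<m$ of $M_i$ is \emph{upper} if $v\ge\theta_i$, and \emph{lower} otherwise. Its \emph{offset} is $v-\theta_i$ in the first case and $v$ in the second. There are $m/2$ upper values in total. For $M_i$, each offset below $r_i$ occurs twice. Each of the $2r_{3-i}$ offsets $r_i,\dots,\theta_i-1$ occurs once, as a lower value.

The \emph{load} of a pair $(x,y)$ with offsets $(x',y')$ is $ax'+by'$. Thus $ax+by$ equals the load plus $\theta$ for each upper value in the pair.

\begin{lemma}\label{lem:two1}
The constructed election has a successful manipulation only if the matching instance has a solution.
\end{lemma}

\begin{proof}
A low filler receives no upper value, and no rival receives two. So each of the $m/2$ keys and high fillers receives exactly one. Consequently every filler has load at most $\theta-q$, and key $c$ has load at most $qe_c$. In particular the offsets of the keys are $O(t)$.

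Let $0\le s<X_{t-1}$ and let $\phi(k)\le s$. Then $k=O(t)$, so the rival with $y=\theta_2-k$ has an offset of size $\Omega(m)$ and is a filler. Its load bound gives $ax'\le bk-q$, so $x'\le\phi(k)\le s$. Exactly $2(s+1)$ rivals have $x'\le s$. The number of keys among them is therefore at most
\[
2(s+1)-|\{k:\phi(k)\le s\}|=|\{i:X_i\le s\}| .
\]
Number the keys from $0$ in nondecreasing order of $x'$, and let $\pi(c)$ be the number of $c$. Then $x'(c)\ge X_{\pi(c)}$. The same argument for the rivals with $x=\theta_1-k$ gives a bijection $\sigma$ with $y'(c)\ge Y_{\sigma(c)}$. Hence $aX_{\pi(c)}+bY_{\sigma(c)}\le qe_c$ for every key.
\end{proof}

\begin{lemma}\label{lem:two2}
The constructed election has a successful manipulation if the matching instance has a solution.
\end{lemma}

\begin{proof}
Give key $c$ the offsets $X_{\pi(c)}$ and $Y_{\sigma(c)}$. These are $O(t)$, so each is available both as a lower and as an upper value. No number occurs more than twice among the $Y_j$, so $M_2$ can give the keys distinct points with these offsets. Let $M_1$ use the upper value for $c$ exactly when $M_2$ uses the lower one. The $X_i$ are distinct, so no conflict arises. Each key has exactly one upper value and load at most $qe_c$, and so its gap is respected.

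Each manipulator has $m-t$ points left. Sort them by offset and match the two lists in opposite order. The pairs fall into two families.
\begin{enumerate}
\item For $1\le k\le2r_1$, the lower value $y=\theta_2-k$ is matched with the $k$-th smallest remaining offset of $M_1$.
\item For $1\le k\le2r_2-t$, the lower value $x=\theta_1-k$ is matched with the $k$-th smallest remaining offset of $M_2$.
\end{enumerate}
In both families, the $k$-th smallest offset was at most $k/2$ before the keys were served. Consecutive offsets in the original list differ by at most $1$, so it is now at most $k/2+t$. Since $a-b/2\ge b-a/2\ge3/8$, the $k$-th pair of either family has load at most
\[
\theta-3k/8+at .
\]
If $k\ge16\epsilon m$, this is at most $\theta-5\epsilon m$.

Call the pairs with $k<16\epsilon m$ \emph{critical}. There are fewer than $32\epsilon m$ of them. For such $k$ we have $\phi(k)<r_1$ and $\psi(k)<r_2$. By the definition of the $X_i$, the multiset $\{\phi(1),\dots,\phi(k)\}$ is contained in the remaining offsets of $M_1$. So the $k$-th smallest of these offsets is at most $\phi(k)$. Likewise, the $k$-th smallest remaining offset of $M_2$ is at most $\psi(k)$. Every critical pair therefore has load at most $\theta-q$.

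No pair contains two upper values, and $m/2-t$ upper values remained after the keys were served. So exactly $m/2-t$ pairs contain one upper value, and $m/2$ pairs contain none. Give the former to the high fillers and the latter to the low fillers, assigning all critical pairs to guards. Then \eqref{eq:gap} holds for every rival.
\end{proof}

Lemmas~\ref{lem:pm}, \ref{lem:two1} and \ref{lem:two2} prove Theorem~\ref{thm:two}. Together with Section~3 and Theorems~\ref{thm:heavy} and \ref{thm:one}, this proves Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

For two manipulators of any fixed rational weights, we have found two thresholds in the total weight of the non-manipulators. Below $T$ the problem is always in P. Above $T$ it is NP-complete as soon as $w_1\le(\sqrt2-1)W$, and above $a+b$ it is NP-complete for all weights of two or more non-manipulators. Since $T<a+b$, a coalition can hold most of the weight and still face a hard problem.

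Apart from the cases solved by reversal, two ranges remain open. One is the boundary $W=T$. The other is $T<W\le A$ with $w_1>(\sqrt2-1)W$ and $\min\{W/2,\,W-w_1\}\le b$. We make no claim about coalitions of three or more manipulators.

\end{document}
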